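\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}
\title{Schatten Norms in Row-Order and Sliding-Window Streams:\\ A Threshold at $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stream of rows in $\R^n$ can be summarized by its Gram matrix in $\tilde O(n^2)$ bits.
We determine for which $p$ the Schatten $p$-norm can be approximated in polynomially less space.
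For every real $p>2$ and fixed $\epsilon>0$, we give a $(1+\epsilon)$-approximation that uses $n^{2-\Omega(1)}$ bits, in one pass and over sliding windows.
Previously this was known only for even integers $p$, and for all other $p>2$ it is impossible in turnstile streams.
For every $0<p<2$, including the nuclear norm, we prove that $n^{2-o(1)}$ bits are necessary, even for an $n^{o(1)}$-approximation with any constant number of passes.
The previous row-order lower bound was sublinear in $n$.
\end{abstract}

\begin{keyword}
Matrix streams \sep Sliding windows \sep Schatten norms \sep Communication complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

When a data matrix is too large to store, one reads it sequentially and keeps a short summary.
How short the summary can be depends on the way the matrix is presented.
In the \emph{turnstile} model, the stream consists of additive updates to single entries.
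In the \emph{row-order} model, it consists of the rows $a_1,a_2,\ldots\in\R^n$ of a matrix $A$, one after another.
The \emph{sliding-window} model \cite{DGIM} adds expiration, so that only a prescribed number of the latest rows count.

The quantities studied here are the \emph{Schatten $p$-norms}
\[
\|A\|_{S_p}=\Big(\sum_i\sigma_i^p\Big)^{1/p},\qquad 0<p<\infty,
\]
where the $\sigma_i$ are the singular values of $A$.
The case $p=1$ is the nuclear norm, $p=2$ is the Frobenius norm, and $p<1$ gives a quasi-norm.
Their streaming complexity has been studied in \cite{LNW,LW,BCKLWY,BKKS,Yang}, among others.
A row-order algorithm can compute all of them by maintaining $A^\top A=\sum_i a_ia_i^\top$ in $\tilde O(n^2)$ bits, so the first question is whether the exponent $2$ can be lowered.

Krauthgamer and Sapir \cite{KS} showed that Schatten norms are smooth in the sense of Braverman and Ostrovsky \cite{BO}.
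Consequently, for fixed $p$ and $\epsilon$, any one-pass $(1+\epsilon)$-approximation carries over to sliding windows with polylogarithmic overhead.
Their reduction works for every $p>0$, but algorithms to feed into it were available only for even integers $p$.
They pointed in particular to the absence of any non-trivial algorithm for $p<2$.

We answer the question for every $p$: the exponent can be lowered if and only if $p\ge2$.

Throughout, streams have $\poly(n)$ rows, windows have at least $n$ rows, and entries are integers of magnitude $\poly(n)$.
In the lower bounds, the degree of the last polynomial depends only on $p$.
An $\alpha$-approximation of $x$ is an output that lies in $[x,\alpha x]$ with probability at least $2/3$.
For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Technical Contribution}

The algorithms for even $p$ use the fact that $\|A\|_{S_p}^p$ is the trace of a polynomial in $A^\top A$.
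For other $p$ one would like to approximate $x^{p/2}$ by a polynomial of constant degree, but the spectrum is spread over too many scales for that.
We replace $A^\top A$ by a family of matrices, one per scale, whose spectra always lie in $[0,1]$.
If $A$ has rows $a_1,\ldots,a_N$ and $\lambda>0$, let
\begin{equation}\label{eq:W}
W_\lambda=\Big(I-\frac{a_Na_N^\top}{\lambda+\|a_N\|^2/2}\Big)\cdots
\Big(I-\frac{a_1a_1^\top}{\lambda+\|a_1\|^2/2}\Big),
\qquad H_\lambda=I-W_\lambda^\top W_\lambda .
\end{equation}
The matrix $W_\lambda$ is one sweep of a relaxed Kaczmarz iteration, and it can be applied to a vector while the rows go by.
It depends on the order of the rows.
Nevertheless, a weighted sum over all scales recovers the norm to any desired accuracy.

\begin{proposition}\label{prop:large}
Let $p>2$, $q=p/2$ and $0<\epsilon<1/2$. Set $\ell=\lceil q\rceil+1$, $d=\lceil\epsilon^{-1-2/q}\rceil$, and
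\[
\phi(y)=\big(1-(1-y)^d\big)^\ell,\quad
\kappa=\int_0^1y^{-q}\phi'(y)\,dy,\quad
\omega_\lambda=\big(1-(1+\epsilon)^{-q}\big)\lambda^q .
\]
Then every real matrix $A$ satisfies
\[
\sum_{\lambda}\omega_\lambda\Tr\phi(H_\lambda)=(1\pm O_p(\epsilon))\,2^q\kappa\,\|A\|_{S_p}^p ,
\]
where $\lambda$ ranges over the integer powers of $1+\epsilon$.
\end{proposition}

The proof rests on the boundedness of triangular truncation in $S_{p/2}$, which requires $p>2$.
Triangular truncation was used to analyze the convergence of Kaczmarz iterations by Oswald and Zhou \cite{OZ}.
In adversarial row streams, the closest idea is due to Price and Xun \cite{PX}, who run Oja's iteration at many step sizes to find a top eigenvector.

Our lower bound comes from a two-party problem on the unitary group $\UU(r)$.
For $|z|=1$ and a unit vector $w$, let $g(z,w)=I+(z-1)ww^*$.
For $\delta\in[0,1)$, let $\mu_{z,\delta}$ be the law of a uniformly random conjugate of
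\[
g\big(z,\sqrt{1-\delta}\,e_1+\sqrt\delta\,e_2\big)\,h ,
\]
where $h$ is Haar distributed in the stabilizer of $e_1$.
When $\delta=0$, this plants the eigenvalue $z$ next to the spectrum of a Haar matrix of order $r-1$.
A positive $\delta$ blurs the planted eigenvalue.
In the \emph{planted eigenvalue problem}, Bob receives a Haar matrix $Y\in\UU(r)$, and Alice receives $X=ZY$ for an independent $Z\sim\mu_{z,\delta}$.
An \emph{$(R,s)$-protocol} is a deterministic (measurable) protocol with $R$ alternating messages of fixed lengths and at most $s$ bits in total, whose transcript determines whether it accepts.

\begin{proposition}\label{prop:small}
Fix $0<\gamma\le1$ and $R\ge1$, and set $\beta=(\gamma/8)^R$ and $D=\lceil6/\beta\rceil$.
For every $(R,r^{2-\gamma})$-protocol and every $\delta$, there is a trigonometric polynomial $\Psi(z)=\sum_{|j|\le D}\Psi_jz^j$ such that the acceptance probability in the planted eigenvalue problem is $\Psi(z)\pm O_{\gamma,R}(r^{-3})$ whenever $\delta(1-\delta)|1-z|^2\ge r^{-\beta/10}$.
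\end{proposition}

Thus the distribution of one eigenvalue can be changed unnoticed, as long as $D$ moments are preserved.
We amplify this twice.
First, one Haar factor $h$ can hide many eigenvalues in turn, so its own contribution to the norm becomes negligible.
This makes the Schatten norm of a \emph{difference} of two unitary matrices hard to approximate.
Second, a row stream can emulate such a difference at the price of adding large singular values.
We let $m$ instances share these large directions.
Their cost in $\|A\|_{S_p}^p$ then grows like $m^{p/2}$, while the hard part grows like $m$ and dominates when $p<2$.

Matching moments is a standard device, used for Schatten norms for example by Yang \cite{Yang}.
Spherical harmonics were applied to communication lower bounds by Klartag and Regev \cite{KR}, and our Lemma~\ref{lem:spread} is a vector-valued relative of the level-$d$ inequalities of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}.

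\subsection{Main Results}

Proposition~\ref{prop:large} leads to the following algorithm.

\begin{theorem}\label{thm:upper}
For every real $p>2$ and $0<\epsilon<1/2$ there is $c=\Omega_p(\epsilon^{1+4/p})$ such that a $(1+\epsilon)$-approximation of $\|A\|_{S_p}$ can be computed in one pass over a row-order stream using $\tilde O_{p,\epsilon}(n^{2-c})$ bits.
The same bound holds for sliding windows.
\end{theorem}

Proposition~\ref{prop:small} shows that nothing of this kind is possible below $p=2$.

\begin{theorem}\label{thm:lower}
For every $0<p<2$, $\gamma>0$ and $P\ge1$ there is $c>0$ such that, for all large $n$, every $P$-pass row-order algorithm that $n^c$-approximates the Schatten $p$-norm of $n\times n$ matrices uses at least $n^{2-\gamma}$ bits.
\end{theorem}

A sliding-window algorithm also solves the one-pass problem, and the case $p=2$ is a sum of non-negative numbers.
Hence we obtain a dichotomy.

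\begin{corollary}
Fix $0<p<\infty$ and $\epsilon>0$.
In both the one-pass and the sliding-window row-order models, the Schatten $p$-norm has a $(1+\epsilon)$-approximation in $n^{2-\Omega(1)}$ bits if and only if $p\ge2$.
\end{corollary}

The exponent in Theorem~\ref{thm:upper} tends to $2$ as $\epsilon\to0$.
Unless $p$ is even, this cannot be avoided.

\begin{theorem}\label{thm:eps}
For every $p>2$ that is not an even integer, $\gamma>0$ and $P\ge1$ there is $\epsilon>0$ such that, for all large $n$, every $P$-pass row-order algorithm that $(1+\epsilon)$-approximates the Schatten $p$-norm of $n\times n$ matrices uses at least $n^{2-\gamma}$ bits.
\end{theorem}

Table~\ref{tab} compares these results with earlier ones.
For even $p\ge4$, sketching $A^\top A$ takes $\tilde O_{p,\epsilon}(n^{2-8/p})$ bits \cite{LNW,BCKLWY}.
For non-even $p$, the known row-order lower bound was $\Omega(n^{1-g(\epsilon)})$, where $g(\epsilon)\to0$ as $\epsilon\to0$ \cite{BCKLWY}, building on \cite{LW}.
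It uses sparse matrices, which can be stored in near-linear space.

The closest work is that of Yang \cite{Yang}, who proved that for every non-even $p$ and fixed $\epsilon$, linear sketches and one-pass turnstile algorithms need size $n^2/\poly(\log n)$.
That proof passes through linear sketches of $A$ and does not cover row-order algorithms.
Indeed, by Theorem~\ref{thm:upper} its conclusion is false for them when $p>2$.
Quadratic lower bounds for row streams are known for other tasks, such as linear prediction \cite{DKS}, high-accuracy PCA \cite{PX}, and approximating rank over finite fields within a factor below $2$ \cite{SS}.

We leave open the optimal dependence of the exponent on $\epsilon$ for $p>2$, and whether the bound for $p<2$ can be sharpened to $n^2/\poly(\log n)$.

\begin{table}[t]
\caption{\label{tab}Space in bits for a $(1+\epsilon)$-approximation with fixed $p$ and $\epsilon$, in one-pass and sliding-window row-order streams. Each $g(\epsilon)$ tends to $0$ with $\epsilon$.}
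\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|cc|cc|}
\hline
 & \multicolumn{2}{c|}{Previously \cite{LNW,BCKLWY,KS}} & \multicolumn{2}{c|}{This paper}\\
Range of $p$ & lower & upper & lower & upper\\
\hline
$0<p<2$ & $\Omega(n^{1-g(\epsilon)})$ & $\tilde O(n^2)$ & $n^{2-o(1)}$ & --\\
$p>2$, not even & $\Omega(n^{1-g(\epsilon)})$ & $\tilde O(n^2)$ & $n^{2-g(\epsilon)}$ & $n^{2-\Omega_p(\epsilon^{1+4/p})}$\\
\hline
\end{tabular}
\end{table}

\section{A Subquadratic Algorithm for $p>2$}

This section proves Proposition~\ref{prop:large} and Theorem~\ref{thm:upper}.
Let $q=p/2$ and $G=AA^\top$, so that $\|A\|_{S_p}^p=\|G\|_{S_q}^q$.
Let $T$ be the lower triangular matrix with $T+T^\top=G$.
Matsaev's theorem on triangular truncation (see \cite[Chapter III]{GK}) gives
\begin{equation}\label{eq:matsaev}
\|T\|_{S_q}\le C_q\|G\|_{S_q}\qquad(1<q<\infty),
\end{equation}
where $C_q$ does not depend on the dimension.

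Write $\cN(B,u)$ for the number of singular values of $B$ that exceed $u$.
The inequalities $\sigma_{i+j-1}(B+B')\le\sigma_i(B)+\sigma_j(B')$ and $\sigma_{i+j-1}(BB')\le\sigma_i(B)\sigma_j(B')$ \cite[Chapter III]{Bhatia} say that
\begin{equation}\label{eq:weyl}
\max\big\{\cN(B+B',u+u'),\ \cN(BB',uu')\big\}\le\cN(B,u)+\cN(B',u').
\end{equation}

We need two lemmas. The first compares $H_\lambda$ with $2G/\lambda$.

\begin{lemma}\label{lem:kacz}
For every $\lambda>0$ we have $0\preceq H_\lambda\preceq I$ and $\|H_\lambda\|\le2\|G\|/\lambda$.
Moreover, $H_\lambda$ has the same non-zero singular values as $2G/\lambda-E_\lambda$, for a matrix $E_\lambda$ with
\[
\cN(E_\lambda,u)\le2\cN(T,\lambda\sqrt u/2)+2\cN(G,\lambda\sqrt u/2)\qquad\text{for all }u>0 .
\]
\end{lemma}

\begin{proof}
Given $x_0\in\R^n$, define
\[
y_i=\frac{\langle a_i,x_{i-1}\rangle}{\lambda+\|a_i\|^2/2},\qquad x_i=x_{i-1}-y_ia_i,
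\]
so that $x_N=W_\lambda x_0$.
Substituting $x_{i-1}=x_0-\sum_{j<i}y_ja_j$ gives $(\lambda I+T)y=Ax_0$.
Also
\[
\|x_{i-1}\|^2-\|x_i\|^2=2y_i\langle a_i,x_{i-1}\rangle-y_i^2\|a_i\|^2=2\lambda y_i^2 .
\]
Thus each factor in \eqref{eq:W} is a contraction, $0\preceq H_\lambda\preceq I$, and $x_0^\top H_\lambda x_0=2\lambda\|y\|^2$.
With $M=(I+T/\lambda)^{-1}$, the last identity reads $H_\lambda=\frac2\lambda(MA)^\top(MA)$.
Since $x^\top Tx=\frac12x^\top Gx\ge0$ for all $x$, we have $\|M\|\le1$, which gives the bound on $\|H_\lambda\|$.

The non-zero eigenvalues of $H_\lambda$ are those of $\frac2\lambda MGM^\top$.
Put $K=I-M=MT/\lambda$ and
\[
E_\lambda=\tfrac2\lambda(G-MGM^\top)=\tfrac2\lambda(KG+MGK^\top).
\]
By \eqref{eq:weyl} and $\|M\|\le1$,
\[
\cN(E_\lambda,u)\le2\cN(KG,\lambda u/4)\le2\cN(K,\sqrt u/2)+2\cN(G,\lambda\sqrt u/2),
\]
and $\cN(K,\sqrt u/2)\le\cN(T,\lambda\sqrt u/2)$.
\end{proof}

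The second lemma concerns the trace estimator of Braverman et al.\ \cite{BCKLWY}.
We include a short proof of the variance bound in the form that we use.

\begin{lemma}\label{lem:est}
Let $H\succeq0$ be an $n\times n$ matrix, $2\le j\le k$ and $t\ge2kn^{1-2/k}$.
Let $V_1,\ldots,V_j\in\R^{n\times t}$ be independent, each with $4$-wise independent uniform $\pm1/\sqrt t$ entries. Then
\[
Z_j=\Tr\big[(V_1^\top HV_2)(V_2^\top HV_3)\cdots(V_j^\top HV_1)\big]
\]
satisfies $\E Z_j=\Tr H^j$ and $\Var Z_j\le(4kn^{1-2/k}/t)(\Tr H^j)^2$.
\end{lemma}

\begin{proof}
Normalize so that $\Tr H^j=1$.
Then $\|H\|\le1$, and by H\"older's inequality $\|H^a\|_F^2\le\Tr H^2\le n^{1-2/k}$ for all $a\ge1$.
Write $V_iV_i^\top=I+\Xi_i$.
We have $\E\Xi_i=0$ and $\E\langle\Xi_i,B\rangle^2\le\frac2t\|B\|_F^2$ for every $B$, that is, the covariance operator of $\Xi_i$ has norm at most $2/t$.

Expand $Z_j=\Tr\prod_i(I+\Xi_i)H$ over the subsets of $\{1,\ldots,j\}$.
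The empty set contributes $\Tr H^j$, and the other terms have mean zero and are uncorrelated.
A subset of size $u$ contributes $\Tr(\Xi_{i_1}H^{a_1}\cdots\Xi_{i_u}H^{a_u})$ for some $a_1,\ldots,a_u\ge1$.
This is the inner product of $\Xi_{i_1}\otimes\cdots\otimes\Xi_{i_u}$ with a rearrangement of $H^{a_1}\otimes\cdots\otimes H^{a_u}$, so its variance is at most $(2n^{1-2/k}/t)^u$.
Hence $\Var Z_j\le(1+2n^{1-2/k}/t)^k-1\le4kn^{1-2/k}/t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
The sum $\sum_{\lambda<x}\omega_\lambda$ telescopes to a number between $(1+\epsilon)^{-q}x^q$ and $x^q$.
So for every matrix $B$ and $u>0$,
\begin{equation}\label{eq:layer}
\sum_\lambda\omega_\lambda\,\cN(B,\lambda u)=(1\pm O_p(\epsilon))\,u^{-q}\|B\|_{S_q}^q .
\end{equation}
For $y>0$, Lemma~\ref{lem:kacz} and \eqref{eq:weyl} give
\begin{align*}
\cN(H_\lambda,y)&\le\cN\big(G,\lambda(1-\epsilon)y/2\big)+\cN(E_\lambda,\epsilon y),\\
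\cN(H_\lambda,y)&\ge\cN\big(G,\lambda(1+\epsilon)y/2\big)-\cN(E_\lambda,\epsilon y).
\end{align*}
Sum these with weights $\omega_\lambda$.
By \eqref{eq:layer}, the bound on $\cN(E_\lambda,\cdot)$ and \eqref{eq:matsaev},
\[
\sum_\lambda\omega_\lambda\,\cN(H_\lambda,y)
=2^q\|G\|_{S_q}^q\Big[(1\pm O_p(\epsilon))\,y^{-q}\pm O_p\big((\epsilon y)^{-q/2}\big)\Big].
\]
Now integrate against $\phi'$, which is a probability density on $[0,1]$.
The left side becomes $\sum_\lambda\omega_\lambda\Tr\phi(H_\lambda)$.
The integral $\kappa$ is finite because $\ell>q$, and $\int_0^1y^{-q/2}\phi'(y)\,dy\le\sqrt\kappa$ by Cauchy--Schwarz.
The relative error is therefore $O_p(\epsilon+\epsilon^{-q/2}\kappa^{-1/2})$.
Finally, $\kappa\ge d^q\phi(1/d)\ge(1-1/e)^\ell d^q$, so $\epsilon^{-q/2}\kappa^{-1/2}=O_p((\epsilon d)^{-q/2})=O_p(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One bit detects $A=0$, so assume $1\le\|G\|_{S_q}\le\poly(n)$.
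Let $C$ be a large constant.
In Proposition~\ref{prop:large}, the scales $\lambda<n^{-C}$ contribute at most $n^{1-Cq}$.
For $\lambda>n^C$ we use $\Tr\phi(H_\lambda)\le n(2d\|G\|/\lambda)^\ell$ and $\ell\ge q+1$, so these scales contribute $O_{p,\epsilon}(n^{1-C}\|G\|^\ell)$.
Both parts are negligible, and $O_{p,\epsilon}(\log n)$ scales remain.

Let $k=\ell d$ and $t=\lceil4^{k+1}k\epsilon^{-2}n^{1-2/k}\rceil$.
The algorithm draws $V_1,\ldots,V_k$ as in Lemma~\ref{lem:est}.
For each remaining $\lambda$ and each $i$, it maintains the $n\times t$ matrix $W_\lambda V_i$, multiplying it by one factor of \eqref{eq:W} per row.
At the end it forms
\[
V_i^\top H_\lambda V_{i'}=V_i^\top V_{i'}-(W_\lambda V_i)^\top(W_\lambda V_{i'}),
\]
and from these the estimators $Z_{j,\lambda}$ of $\Tr H_\lambda^j$.
Writing $\phi(y)=\sum_{j=\ell}^k\phi_jy^j$, it estimates $\|A\|_{S_p}^p$ by $(2^q\kappa)^{-1}\sum_\lambda\omega_\lambda\sum_j\phi_jZ_{j,\lambda}$.

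We have $\sum_j|\phi_j|\le2^k$, and $y^j\le y^\ell\le\phi(y)$ for $j\ge\ell$ and $y\in[0,1]$.
By Lemma~\ref{lem:est}, $\sum_j\phi_jZ_{j,\lambda}$ therefore has mean $\Tr\phi(H_\lambda)$ and standard deviation at most $\epsilon\Tr\phi(H_\lambda)$.
Standard deviations are subadditive, so Chebyshev's inequality and Proposition~\ref{prop:large} show that the estimate is $(1\pm O_p(\epsilon))\|A\|_{S_p}^p$ with probability at least $0.9$.

It suffices to store each number with $O_{p,\epsilon}(\log n)$ bits.
Indeed, the updates are contractions, so rounding errors only add up, and the estimate is a polynomial of constant degree in $\poly(n)$ numbers, with values and coefficients of magnitude $\poly(n)$.
The space is $O_{p,\epsilon}(n^{2-2/k}\log^2n)$ bits, where $k=O_p(\epsilon^{-1-4/p})$.
Rescaling $\epsilon$ and the output proves the one-pass claim.

A median of $O(\log n)$ copies has failure probability $1/\poly(n)$.
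The reduction of Krauthgamer and Sapir \cite[Section 1.2]{KS} turns any such one-pass $(1+\epsilon)$-approximation, for $p\ge2$, into a sliding-window $(1+2\epsilon)$-approximation with $O_p(\epsilon^{-p/2}\log n)$ times the space.
\end{proof}

\section{A Near-Quadratic Lower Bound for $p<2$}

This section proves Proposition~\ref{prop:small} and Theorem~\ref{thm:lower}.
Theorem~\ref{thm:eps} follows at the end from the same construction.
The notation is independent of the previous section.
Throughout, $r$ is sufficiently large, and implicit constants may depend on $p$, $\gamma$ and $R$.

\subsection{The planted eigenvalue problem}

We use two standard tools.
The first is the decomposition into spherical harmonics \cite[Chapter 12]{Rudin}.
Let $\mathcal H_{a,b}$ be the space of harmonic polynomials on $\C^r$ that are homogeneous of degree $a$ in $x$ and degree $b$ in $\bar x$.
The action $f\mapsto f\circ X^{-1}$ defines a representation $\pi_{a,b}$ of $\UU(r)$ on it, with character $\chi_{a,b}$.
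These representations are irreducible and pairwise inequivalent, and their direct sum is $L^2$ of the unit sphere.
By Frobenius reciprocity, they are exactly the irreducible representations with a non-zero vector fixed by the stabilizer of $e_1$, and this vector is unique up to scaling.

The second is the log-Sobolev inequality $\Ent(F^2)\le\frac{12}r\E|\nabla F|^2$, valid for locally Lipschitz $F$ on $\UU(r)$ with Haar measure and the Frobenius metric \cite[Theorem 15]{MM}.
As in Aida and Stroock \cite{AS}, applying it to $F^{u/2}$ with $F\ge0$ and using H\"older's inequality gives
$\frac{d}{du}\|F\|_u^2=\frac2{u^2}\|F\|_u^{2-u}\Ent(F^u)\le\frac6r\||\nabla F|\|_u^2$, where $\|\cdot\|_u$ is the $L^u$ norm. Hence
\begin{equation}\label{eq:moment}
\|F\|_u^2\le\|F\|_2^2+\frac{6u}r\,\big\||\nabla F|\big\|_u^2\qquad(u\ge2).
\end{equation}

For the next two lemmas, fix $a,b$ with $1\le k:=a+b\le r/3$.
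Let $\pi=\pi_{a,b}$, $d=\dim\pi$ and $s=r^{2-\gamma}$.
A product of $a$ distinct variables from the first half of the coordinates and $b$ distinct conjugated variables from the second half is harmonic. Therefore
\begin{equation}\label{eq:dim}
d\ge\binom{\lfloor r/2\rfloor}a\binom{\lfloor r/2\rfloor}b\ge\Big(\frac r{3k}\Big)^k .
\end{equation}
Identifying polynomials with their coefficient tensors realizes $\pi(X)$ as the restriction of $\bar X^{\otimes a}\otimes X^{\otimes b}$ to an invariant subspace.
For an arbitrary $M\in\C^{r\times r}$, let $v(M)$ be $d^{-1/2}$ times the compression of $\bar M^{\otimes a}\otimes M^{\otimes b}$ to this subspace.
We regard this $d\times d$ matrix also as a vector in $\C^{d^2}$, whose Euclidean norm we write as $|\cdot|$.
For unitary $X,Y$ we have $|v(Y)|=1$ and $\chi_{a,b}(XY^{-1})=d\,\langle v(X),v(Y)\rangle$.
For Haar $Y$, Schur orthogonality gives $\E v(Y)v(Y)^*=I/d^2$ as operators on $\C^{d^2}$.

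The first lemma says that $s$ bits of information about $Y$ cannot concentrate $v(Y)$ near a subspace of small dimension.
Its proof iterates \eqref{eq:moment} over higher derivatives, a method of Adamczak and Wolff \cite{AW}.

\begin{lemma}\label{lem:spread}
Let $\mathcal B\subseteq\UU(r)$ have Haar measure at least $4^{-s}$.
Let $Q$ be an orthogonal projection on $\C^{d^2}$ of rank at most $d^2r^{-\alpha k}$, where $\alpha>0$. Then
\[
\E\big[\,|Qv(Y)|^2\ \big|\ Y\in\mathcal B\,\big]\le(600k^3)^k\,r^{-\gamma\alpha k/3}.
\]
\end{lemma}

\begin{proof}
The map $v$ is a polynomial of degree $k$ on the real vector space $\C^{r\times r}$.
Let $v^{(j)}$ be its $j$-th derivative, and
\[
F_j(M)=\sup\big\{|Q\,v^{(j)}(M)[Z_1,\ldots,Z_j]|:\ \|Z_1\|_F=\cdots=\|Z_j\|_F=1\big\}.
\]
Then $F_0=|Qv|$, $|\nabla F_j|\le F_{j+1}$ and $F_{k+1}=0$.
Repeated use of \eqref{eq:moment} with $u=2s$ gives
\begin{equation}\label{eq:iter}
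\|F_0\|_{2s}^2\le\sum_{j=0}^k(12r^{1-\gamma})^j\,\E F_j(Y)^2 .
\end{equation}

For unitary $Y$ we have $v(YM)=\pi(Y)v(M)$.
Differentiating at $M=I$ yields the matrix identity
\[
v^{(j)}(Y)[YZ_1,\ldots,YZ_j]=v(Y)B,\qquad B=\sqrt d\;v^{(j)}(I)[Z_1,\ldots,Z_j].
\]
The matrix $B$ does not depend on $Y$.
It is the compression of a sum of at most $k^j$ tensor products, each having one factor $Z_i$ or $\bar Z_i$ for every $i$, and $k-j$ identity factors.
So if all $\|Z_i\|_F=1$, then $\|B\|\le k^j$ and $\|B\|_F^2\le k^{2j}r^{k-j}$.

This gives two bounds.
First, $|v(Y)B|^2=\|B\|_F^2/d$, so \eqref{eq:dim} implies $F_j(Y)^2\le k^{2j}(3k)^kr^{-j}$.
Second, Schur orthogonality gives
\[
\E|Q(v(Y)B)|^2\le\|B\|^2\rank(Q)/d^2\le k^{2j}r^{-\alpha k}.
\]
Let each $Z_i$ range over a real orthonormal basis of $\C^{r\times r}$.
Then so does $YZ_i$, and $F_j(Y)^2$ is at most the sum of $|Q(v(Y)B)|^2$ over these $(2r^2)^j$ choices.
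Thus $\E F_j(Y)^2\le(2k^2r^2)^jr^{-\alpha k}$.

The $j$-th term of \eqref{eq:iter} is consequently at most
\[
(72k^3)^k\min\big\{r^{-\gamma j},\ r^{(3-\gamma)j-\alpha k}\big\}\le(72k^3)^kr^{-\gamma\alpha k/3},
\]
using the first expression when $j\ge\alpha k/3$ and the second otherwise.
By H\"older's inequality, $\E[F_0^2\mid\mathcal B]\le\Pr[\mathcal B]^{-1/s}\|F_0\|_{2s}^2\le4\|F_0\|_{2s}^2$.
The lemma follows since $4(k+1)\le8^k$.
\end{proof}

The second lemma shows that protocols barely correlate with characters of high degree.
Recall that $\beta=(\gamma/8)^R$.

\begin{lemma}\label{lem:char}
Let $\Pi(X,Y)\in\{0,1\}$ be the output of an $(R,s)$-protocol, and let $X,Y$ be independent Haar matrices.
If $1\le k\le r^{\beta/5}$, then
\[
\big|\E\,\Pi(X,Y)\,\chi_{a,b}(XY^{-1})\big|\le\sqrt{2R}\;r^{-\beta k/2}.
\]
\end{lemma}

\begin{proof}
Given any number of initial messages, the two inputs are independent, and each is Haar measure conditioned on a set.
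For $1\le j\le R$, let $\rho_j$ be the conditional expectation of $vv^*$ given the first $j$ messages, where $v$ is evaluated at the input of the sender of message $j$.
Set $\rho_0=\rho_{-1}=I/d^2$.
Each $\rho_j$ is positive semidefinite with trace $1$.
A message does not change the conditional law of its recipient's input.
Hence after $j$ messages the recipient's matrix is $\rho_{j-1}$, and
\begin{equation}\label{eq:tower}
\E[\rho_j\mid\text{first }j-1\text{ messages}]=\rho_{j-2}.
\end{equation}

Put $\beta_j=(\gamma/8)^{R-j}$.
For $0\le j<R$, let $Q_j$ project onto the eigenvectors of $\rho_j$ with eigenvalue above $r^{\beta_jk}/d^2$, and let $\tau_j=Q_j\rho_j$.
Then $\tau_0=0$ and
\begin{equation}\label{eq:split}
\rho_j\preceq r^{\beta_jk}I/d^2+\tau_j .
\end{equation}
For $j=R$, let $u$ and $u'$ be the conditional means of $v$ for the last sender and for the other player, given the whole transcript.
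Let $\tau_R=uu^*$, and let $Q_R$ project onto the span of $u$.
For every $1\le j\le R$ we now have
\[
0\preceq\tau_j\preceq\rho_j,\qquad\Tr\tau_j\le\Tr(Q_j\rho_j),\qquad\rank Q_j\le d^2r^{-\beta_jk},
\]
where the rank bound for $j=R$ follows from \eqref{eq:dim}.

There are at most $2^s$ possibilities for the first $j$ messages, so the sender's set has measure below $4^{-s}$ with probability at most $2^{-s}$.
Otherwise Lemma~\ref{lem:spread} applies with $\alpha=\beta_j$.
Since $\gamma\beta_j=8\beta_{j-1}$, $600k^3\le r^{2\beta/3}$ and $s\ge r$, we get
\[
\E\Tr\tau_j\le(600k^3)^kr^{-8\beta_{j-1}k/3}+2^{-s}\le2r^{-2\beta_{j-1}k}.
\]

Let $\Delta_j=d^2\E\Tr(\tau_j\rho_{j-1})$, so $\Delta_0=0$.
Using \eqref{eq:split}, then $\tau_j\preceq\rho_j$, and then \eqref{eq:tower},
\[
\Delta_j\le r^{\beta_{j-1}k}\E\Tr\tau_j+d^2\E\Tr(\rho_j\tau_{j-1})\le2r^{-\beta k}+\Delta_{j-1}.
\]
Thus $\Delta_R\le2Rr^{-\beta k}$.
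The output is determined by the transcript, so the quantity to be bounded is at most $d\,\E|\langle u,u'\rangle|$.
Because $u'u'^*\preceq\rho_{R-1}$, its square is at most $d^2\E\,u^*\rho_{R-1}u=\Delta_R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $g=g(z,\sqrt{1-\delta}\,e_1+\sqrt\delta\,e_2)$ and $\sigma^2=\delta(1-\delta)|1-z|^2$.
The entry $g_{11}=\delta+(1-\delta)z$ has squared modulus $1-\sigma^2$.

For an irreducible representation $\pi$, the operator $P_\pi=\E\pi(h)$ projects onto the vectors fixed by the stabilizer of $e_1$.
The character of $\pi$ has mean $\Tr(\pi(g)P_\pi)$ under $\mu_{z,\delta}$.
This mean vanishes unless $\pi=\pi_{a,b}$ for some $a,b$, in which case we call it $c_{a,b}(z)$.
Then $P_\pi$ has rank one, so $|c_{a,b}(z)|\le1$.
The entries of $g$ are affine in $z$, so $c_{a,b}$ is a trigonometric polynomial of degree at most $k=a+b$.

We claim that for $K=r^{\beta/5}$,
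\begin{equation}\label{eq:tail}
\sum_{a+b>K}|c_{a,b}(z)|=O(r^{-3}).
\end{equation}
Apply the identity $P_\pi\pi(g)P_\pi=c_{a,b}(z)P_\pi$ to $f\in\mathcal H_{a,b}$ and evaluate at $e_1$.
This gives $c_{a,b}(z)f(e_1)=\E f(hg^{-1}e_1)$.
Take for $f$ the polynomial $x_1^a\bar x_2^b$, rotated within the first two coordinates so that $|f|$ attains its maximum over the unit sphere at $e_1$.
By homogeneity, $|f(x)|\le(|x_1|^2+|x_2|^2)^{k/2}|f(e_1)|$.
Moreover $hg^{-1}e_1=\bar g_{11}e_1+\sigma y$, with $y$ uniform on the unit sphere of $e_1^\perp$.
Hence
\[
|c_{a,b}(z)|\le\E(1-\sigma^2\xi)^{k/2},
\]
where $\xi=1-|y_2|^2$ has density $(r-2)\xi^{r-3}$ on $[0,1]$.
For $k>K$, the hypothesis $\sigma^2\ge K^{-1/2}$ gives $k\sigma^2\ge\sqrt k$.
So for every fixed positive integer $\ell$,
\[
|c_{a,b}(z)|\le\E e^{-\sqrt k\,\xi/2}\le\ell!\,(2/\sqrt k)^\ell\,\E\xi^{-\ell}=O_\ell(k^{-\ell/2}).
\]
There are $k+1$ pairs with $a+b=k$, and a large enough $\ell$ proves \eqref{eq:tail}.

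In particular the $c_{a,b}(z)$ are square summable.
As $\mu_{z,\delta}$ is invariant under conjugation, the Peter--Weyl theorem shows that it has the density $\sum_{a,b}\overline{c_{a,b}(z)}\chi_{a,b}$ in $L^2$.
The acceptance probability is therefore
\[
\sum_{a,b}\overline{c_{a,b}(z)}\;\E\big[\Pi(X,Y)\,\chi_{a,b}(XY^{-1})\big],
\]
where $X,Y$ are now independent Haar matrices.
These expectations do not depend on $z$, and have modulus at most $1$.
Let $\Psi(z)$ consist of the terms with $a+b\le D$.
By Lemma~\ref{lem:char}, the terms with $D<a+b\le K$ total at most $\sqrt{2R}\sum_{k>D}(k+1)r^{-\beta k/2}=O(r^{-3})$.
The remaining terms are covered by \eqref{eq:tail}.
\end{proof}

\subsection{The hard stream}

Fix the number of passes $P$, set $R=2P+1$, and take $\beta,D$ from Proposition~\ref{prop:small}.
The construction has integer parameters
\begin{equation}\label{eq:params}
2\le L\le r^{\beta/60},\qquad J=Lr,\qquad N=L^3r,\qquad 1\le m\le r^2/J .
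\end{equation}
Given a distribution $\nu$ on the unit circle, define a random element of $\UU(N)$ by
\[
C=g(z_1,w_1)\cdots g(z_J,w_J)\,h .
\]
Here $z_j\sim\nu$, the $w_j$ are uniform unit vectors in $\C^N$, and $h$ is Haar on a uniformly random subspace of dimension $r-1$ and the identity on its orthogonal complement.
All of these are independent.
Take independent copies $C_1,\ldots,C_m$ of $C$ and an independent Haar matrix $O\in\UU((m+1)N)$, and set
\[
A_\nu=\frac12\begin{bmatrix}
2I&0&\cdots&0\\
I+C_1&I-C_1&&\\
\vdots&&\ddots&\\
I+C_m&&&I-C_m
\end{bmatrix}O .
\]
Blocks are numbered $0,\ldots,m$.
We first allow the algorithm to read complex rows exactly, and pass to integers later.

\begin{lemma}\label{lem:hybrid}
Suppose that $\nu_0,\nu_1$ are supported on $\{z:|1-z|\ge1/L\}$ and have the same moments $\E z^j$ for $|j|\le D$.
Then for every randomized $P$-pass row-order algorithm with at most $r^{2-\gamma}/R$ bits, the probabilities of accepting $A_{\nu_0}$ and $A_{\nu_1}$ differ by $O(1/r)$.
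\end{lemma}

\begin{proof}
Change the laws of the $mJ\le r^2$ numbers $z_j$ from $\nu_0$ to $\nu_1$, one at a time.
It suffices to show that each change has effect $O(r^{-3})$.
Say it concerns the factor $g=g(z,w)$ of $C_i$.
The factors of $C_i$ are independent, and their laws are invariant under conjugation and so commute under convolution.
We may therefore write $C_i=C'gh$, where $C'$ is the product of the other $J-1$ factors.

Let $\mathcal E$ be the subspace on which $h$ acts, and let $\delta$ be the squared length of the projection of $w$ on $\mathcal E$.
The matrix $gh$ is the identity on $(\mathcal E+\C w)^\perp$.
Choose an orthonormal basis $e_1,\ldots,e_r$ of $\mathcal E+\C w$ with $e_1\perp\mathcal E$ and $w=\sqrt{1-\delta}\,e_1+\sqrt\delta\,e_2$.
By conjugation invariance, given $z$ and $\delta$, the matrix $gh$ has the law of
\[
\iota(Z):=U(Z\oplus I)U^*,
\]
where $Z\sim\mu_{z,\delta}$ and $U$ is an independent Haar matrix in $\UU(N)$.
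Write $Z=XY^{-1}$ as in the planted eigenvalue problem.

For $B\in\UU(N)$, let $\Gamma(B)\in\UU((m+1)N)$ act on blocks $0$ and $i$ as
$\frac12\big[\begin{smallmatrix}I+B&I-B\\I-B&I+B\end{smallmatrix}\big]$
and as the identity elsewhere.
Both $\Gamma$ and $\iota$ are group homomorphisms.
With $E_0=[I\ 0\ \cdots\ 0]$, row block $i$ of the input is $E_0\Gamma(C_i)O$.
Generate $O$ as $\Gamma(\iota(Y))O'$ for a fresh Haar matrix $O'$.
This $O$ is Haar and independent of $C_1,\ldots,C_m$, as required.
Row block $i$ becomes
\[
E_0\,\Gamma\big(C'\iota(XY^{-1})\big)\,\Gamma(\iota(Y))\,O'=E_0\,\Gamma\big(C'\iota(X)\big)\,O' .
\]

Now fix $U$, $C'$, $O'$, the matrices $C_{i'}$ with $i'\ne i$, and the coins of the algorithm.
They are jointly independent of $(z,\delta,X,Y)$.
Row block $i$ is then a function of $X$, and every other row block is a function of $Y$.
Bob and Alice can simulate each pass by exchanging the memory twice, and Bob announces the answer at the end.
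This is an $(R,r^{2-\gamma})$-protocol.

The variable $\delta$ is independent of $z$ and has law $\mathrm{Beta}(r-1,N-r+1)$.
By Chernoff bounds for Gamma variables, $L^{-3}/2\le\delta\le1/2$ except with probability $e^{-\Omega(r)}$.
In that range, $\delta(1-\delta)|1-z|^2\ge L^{-5}/4\ge r^{-\beta/10}$.
So Proposition~\ref{prop:small} applies, and its polynomial $\Psi$ has the same mean under $\nu_0$ and $\nu_1$.
\end{proof}

Next we show that the spectrum of $C$ is essentially $z_1,\ldots,z_J,1,\ldots,1$.

\begin{lemma}\label{lem:spec}
Let $x_1\ge\cdots\ge x_N$ be the singular values of $(I-C)/2$.
If $f:[0,1]\to\R$ is H\"older continuous with exponent $\theta\in(0,1]$, then
\[
\E\Big|\sum_if(x_i)-(N-J)f(0)-J\E_{z\sim\nu}f\big(|1-z|/2\big)\Big|=O_f(JL^{-\theta}).
\]
\end{lemma}

\begin{proof}
Let $\hat w_1,\ldots,\hat w_J$ be obtained from the $w_j$ by Gram--Schmidt, and let $\hat C=\prod_jg(z_j,\hat w_j)$.
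The singular values $\hat x_1\ge\cdots\ge\hat x_N$ of $(I-\hat C)/2$ are the numbers $|1-z_j|/2$ and $N-J$ zeros.
Let $t_j$ be the length of the projection of $w_j$ on the span of its predecessors.
Then $\E t_j\le\sqrt{J/N}=1/L$ and $\|w_jw_j^*-\hat w_j\hat w_j^*\|_{S_1}=2t_j$.
Replacing the unitary factors one by one gives
\[
\E\|C-\hat C\|_{S_1}\le4\sum_j\E t_j+\E\|h-I\|_{S_1}\le6J/L .
\]
By Mirsky's inequality for singular values \cite{Bhatia}, $\E\sum_i|x_i-\hat x_i|\le3J/L$.
Both $x_i$ and $\hat x_i$ vanish for $i>2J$, so Jensen's inequality gives $\E\sum_i|f(x_i)-f(\hat x_i)|=O_f(JL^{-\theta})$.
Finally, $\sum_jf(|1-z_j|/2)$ has standard deviation $O_f(\sqrt J)$, and $\sqrt J\le J/L$.
\end{proof}

It remains to choose $\nu_0$ and $\nu_1$.
Given nodes $0<y_0<\cdots<y_{D+1}\le1$, let $\alpha_i=\prod_{j\ne i}(y_i-y_j)^{-1}$.
These weights alternate in sign, and the divided difference $\sum_i\alpha_i\psi(y_i)$ vanishes whenever $\psi$ is a polynomial of degree at most $D$.
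For $b\in\{0,1\}$, sample from $\nu_b$ as follows.
Pick an index $i\equiv b\pmod2$ with probability proportional to $|\alpha_i|$, and then a uniform $z$ among the points of the unit circle with $|1-z|^2/4=y_i$.
The two normalizing constants are equal because $\sum_i\alpha_i=0$.
Given $i$, the mean of $z^j$ is the Chebyshev polynomial of degree $|j|$ evaluated at $1-2y_i$.
Hence $\nu_0$ and $\nu_1$ have the same moments for $|j|\le D$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\gamma\le1/3$, and we prove the bound $n^{2-3\gamma}$.
Let $r=\lfloor n^{1-\gamma}\rfloor$ and $\theta=\min\{p,1\}$.
For a constant $c_0>0$, set
\[
\eta=r^{-c_0},\qquad L=\lceil\eta^{-1/\theta}\rceil,\qquad m=\big\lceil(L^2/\eta)^{2/(2-p)}\big\rceil .
\]
Both $L$ and $m$ are $r^{O(c_0)}$.
So for small enough $c_0$, the conditions \eqref{eq:params} hold and $2(m+1)N\le n$.

Use the nodes $y_0=\eta^2$, $y_1=\eta$, and $y_i=(i-1)/D$ for $2\le i\le D+1$.
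Then $|1-z|\ge2\eta\ge1/L$ on the supports of $\nu_0$ and $\nu_1$.
We have $|\alpha_0|,|\alpha_1|\ge1/\eta$, while $|\alpha_i|\le(2D)^{D+1}$ for $i\ge2$.
Thus $\nu_b$ picks the node $y_b$ with probability $1-O(\eta)$, and $M_b=\E_{z\sim\nu_b}(|1-z|/2)^p$ satisfies
\[
M_0=O(\eta^p+\eta),\qquad M_1\ge\eta^{p/2}/2 .
\]

Write $A_{\nu_b}O^{-1}=[A'\ A'']$, where $A'$ is column block $0$.
For $p\le2$, the function $B\mapsto\Tr B^{p/2}$ is monotone and subadditive on positive semidefinite matrices (Rotfel'd's inequality, see \cite[Chapter IV]{Bhatia}).
Applied to $A'A'^*+A''A''^*$, this gives
\[
\|A''\|_{S_p}^p\le\|A_{\nu_b}\|_{S_p}^p\le\|A''\|_{S_p}^p+\|A'\|_{S_p}^p .
\]
The matrix $A'$ has $N$ columns and operator norm at most $\sqrt{m+1}$, so
\[
\|A'\|_{S_p}^p\le N(m+1)^{p/2}\le2JL^2m^{p/2}\le2\eta mJ .
\]
Also $\|A''\|_{S_p}^p=\sum_i\|(I-C_i)/2\|_{S_p}^p$.
Lemma~\ref{lem:spec} with $f(x)=x^p$ and Markov's inequality now show that, with probability at least $0.99$,
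\[
\|A_{\nu_b}\|_{S_p}^p=mJ\,\big(M_b\pm O(\eta)\big).
\]
The ranges for $b=0$ and $b=1$ are separated by a factor $\Omega(\eta^{-\min\{p/2,\,1-p/2\}})=n^{\Omega(1)}$.

To obtain an integer input, replace each entry $u+\mathrm iv$ by $\big[\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\big]$, which duplicates every singular value.
Then pad with zeros to size $n\times n$, multiply by $\Lambda=n^{O_p(1)}$, and round.
All of this is done row by row.
After dividing by $\Lambda$, rounding has moved each singular value by at most $n/\Lambda$.
For large enough $\Lambda$ it therefore changes the $p$-th power of the norm by at most $1\le\eta mJ$, and the gap survives.

For small enough $c$, an $n^c$-approximation thus distinguishes $A_{\nu_0}$ from $A_{\nu_1}$ with constant advantage.
By Lemma~\ref{lem:hybrid}, it needs more than $r^{2-\gamma}/R\ge n^{2-3\gamma}$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
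Take $\gamma$ and $r$ as in the previous proof, $m=1$ and $q=p/2$. Then
\[
A_\nu A_\nu^*=\begin{bmatrix}I&(I+C_1^*)/2\\(I+C_1)/2&I\end{bmatrix}
\]
has eigenvalues $1\pm\sqrt{1-x_i^2}$, where the $x_i$ are the singular values of $(I-C_1)/2$.
So $\|A_\nu\|_{S_p}^p=\sum_i\psi(x_i^2)$, with
\[
\psi(y)=\big(1+\sqrt{1-y}\big)^q+y^q\big(1+\sqrt{1-y}\big)^{-q}.
\]
If $\psi$ agreed with a polynomial on $(0,1]$, then $y^q$ would extend analytically to $0$, which is false because $q$ is not an integer.
Hence there are $D+2$ fixed nodes in $(0,1]$ at which the divided difference of $\psi$ is non-zero.
For the corresponding $\nu_0,\nu_1$, the means of $\psi(|1-z|^2/4)$ differ by a positive constant.

The function $x\mapsto\psi(x^2)$ is H\"older continuous with exponent $1/2$.
Let $L$ be a large enough constant.
By Lemma~\ref{lem:spec} and Markov's inequality, the two values of $\|A_{\nu_b}\|_{S_p}^p$ lie, each with probability at least $0.99$, in ranges that are $\Omega(J)$ apart.
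Both are $O(N)=O(L^2J)$, so the ranges are separated by a constant factor greater than $1$.
Rounding as before and applying Lemma~\ref{lem:hybrid} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DGIM} M.~Datar, A.~Gionis, P.~Indyk, R.~Motwani, Maintaining stream statistics over sliding windows, SIAM J. Comput. 31 (2002) 1794--1813.

\bibitem{LNW} Y.~Li, H.~L. Nguyen, D.~P. Woodruff, On sketching matrix norms and the top singular vector, in: SODA 2014, pp. 1562--1581.

\bibitem{LW} Y.~Li, D.~P. Woodruff, On approximating functions of the singular values in a stream, in: STOC 2016, pp. 726--739.

\bibitem{BCKLWY} V.~Braverman, S.~Chestnut, R.~Krauthgamer, Y.~Li, D.~P. Woodruff, L.~F. Yang, Matrix norms in data streams: Faster, multi-pass and row-order, in: ICML 2018, pp. 649--658. arXiv:1609.05885.

\bibitem{BKKS} V.~Braverman, R.~Krauthgamer, A.~Krishnan, R.~Sinoff, Schatten norms in matrix streams: Hello sparsity, goodbye dimension, in: ICML 2020, pp. 1100--1110.

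\bibitem{Yang} L.~F. Yang, Near-optimal bounds for sketching the Schatten norms, arXiv:2608.22247 (2026).

\bibitem{KS} R.~Krauthgamer, S.~Sapir, Smoothness of Schatten norms and sliding-window matrix streams, arXiv:2103.08211 (2021).

\bibitem{BO} V.~Braverman, R.~Ostrovsky, Smooth histograms for sliding windows, in: FOCS 2007, pp. 283--293.

\bibitem{OZ} P.~Oswald, W.~Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, Linear Algebra Appl. 478 (2015) 131--161.

\bibitem{PX} E.~Price, Z.~Xun, Spectral guarantees for adversarial streaming PCA, arXiv:2408.10332 (2024).

\bibitem{KR} B.~Klartag, O.~Regev, Quantum one-way communication can be exponentially stronger than classical communication, in: STOC 2011.

\bibitem{EKLM} D.~Ellis, G.~Kindler, N.~Lifshitz, D.~Minzer, Product mixing in compact Lie groups, in: STOC 2024.

\bibitem{DKS} Y.~Dagan, G.~Kur, O.~Shamir, Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498 (2019).

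\bibitem{SS} A.~A. Sherstov, A.~A. Storozhenko, The communication complexity of approximating matrix rank, arXiv:2410.20094 (2024).

\bibitem{GK} I.~C. Gohberg, M.~G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, 1970.

\bibitem{Bhatia} R.~Bhatia, Matrix Analysis, Springer, 1997.

\bibitem{Rudin} W.~Rudin, Function Theory in the Unit Ball of $\C^n$, Springer, 1980.

\bibitem{MM} E.~S. Meckes, M.~W. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013). arXiv:1210.2681.

\bibitem{AS} S.~Aida, D.~Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, Math. Res. Lett. 1 (1994) 75--86.

\bibitem{AW} R.~Adamczak, P.~Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, Probab. Theory Related Fields 162 (2015) 531--586.

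\end{thebibliography}

\end{document}
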